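# On the Confidence of Adaptive Misspecified Kernel Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\mathcal H$ be a Sobolev reproducing kernel Hilbert space (RKHS) with eigenvalue decay rate $\beta$. Kernel ridge regression (KRR) attains the minimax rate over the interpolation space $[\mathcal H]^s$ for every $s\in(0,1)$. This includes $s$ below the embedding index $\alpha_0=1/\beta$, where the true function may be unbounded. The known bound has the confidence factor $(\ln\frac4\delta)^2$ and is proved for known $s$ and fixed $\delta$.

We show that no estimator can remove both restrictions, and we determine the loss. Among estimators that are rate optimal at $s_0$, the smallest failure probability at each $s\in(s_0,\alpha_0)$ is $\exp(-\Theta(n^{s_0\beta/(s_0\beta+1)}\ln n))$. At higher confidence the error increases by a power of $n$, and we find its exact order. In particular, one estimator can satisfy the known bound for all $\delta$ and all $s\in[s_0,1]$ if and only if $s_0\ge\alpha_0/5$. The obstruction disappears for bounded functions and for $s\ge\alpha_0$.

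## 1. Introduction

Consider i.i.d. observations $y_i=f(x_i)+\epsilon_i$, $i=1,\dots,n$, with inputs in a bounded domain $\mathcal X\subset\mathbb R^d$. Given an RKHS $\mathcal H$, KRR estimates $f$ by
$$\hat f_\lambda=\arg\min_{h\in\mathcal H}\ \frac1n\sum_{i=1}^n(y_i-h(x_i))^2+\lambda\|h\|_{\mathcal H}^2 .\tag{1}$$
Zhang, Li, Lu and Lin (2023) studied the case where $\mathcal H$ is a Sobolev space and $f$ lies in a ball of $[\mathcal H]^s$. For $\lambda$ tuned to $s$, fixed $\delta$ and large $n$, they proved that
$$\|\hat f_\lambda-f\|_{L^2}^2\le C\Big(\ln\frac4\delta\Big)^2n^{-\frac{s\beta}{s\beta+1}}\quad\text{with probability at least }1-\delta.\tag{2}$$
Their advance was to dispense with a bound on $\|f\|_\infty$, which gave minimax optimality in the range $s\le\alpha_0$.

The power of $n$ in (2) cannot be improved. One may still ask for an estimator that does not use $s$, and for an inequality that holds at all confidence levels. Both requests look modest, since adaptation to smoothness is usually free under $L^2$ loss.

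This paper shows that either request can be met, but that they are incompatible for $s$ ranging over $(0,1)$. An estimator that is optimal for rough functions must detect a narrow, tall bump. When $s<\alpha_0$, a function of tiny $[\mathcal H]^s$ norm can agree with that bump at every sample point. This coincidence is rare, but it is much more likely than the events that limit the confidence when $s$ is known. We turn it into a lower bound for all estimators, and we match the bound with a clipped version of KRR.

### 1.1 Related work

Fischer and Steinwart (2020) proved bounds of the form (2) for bounded $f$. Zhang, Li and Lin (2024) extended the unbounded case to spectral algorithms on general RKHSs with $s>\alpha_0-1/\beta$, again with a sample size threshold that depends on $\delta$. Adaptive kernel methods with logarithmic dependence on $\delta$ are known when $f\in\mathcal H$ (Mücke, 2018; Blanchard et al., 2019). Baraud (2002) and Birgé (2004) studied adaptation of the expected risk under random design, including difficulties caused by unbounded regression functions.

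Lower bounds that track $\delta$ were developed by DeVore et al. (2006) and Ma et al. (2024), and we use the quantile formulation of the latter. Two other works are closest in their ideas.

- Devroye et al. (2016) showed that a mean with unknown finite variance has no estimator that is sub-Gaussian at all confidence levels. In our problem the radius and the Gaussian noise level are known, and the conflict comes from the smoothness.
- Kunsch (2023) used narrow spikes to show that linear Monte Carlo quadrature has polynomial error tails on Sobolev spaces containing unbounded functions. Our secondary result, Theorem 3.8, is a regression analogue. Mollenhauer et al. (2025) obtained polynomial confidence terms for KRR from heavy-tailed noise.

Our main lower bound transfers a guarantee from one class to another, in the manner of Lepski (1990) and Brown and Low (1996). Our upper bound uses Lepski's selection rule, and builds into the estimator the truncation that Zhang et al. (2023) use in their proof. To our knowledge, the conflict between smoothness and confidence in $L^2$ regression and its exact size are new.

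## 2. Preliminaries

### 2.1 Basic concepts

Let $\mathcal X$ have smooth boundary, and let $\nu$ be its normalized Lebesgue measure. Write $\|\cdot\|$ for the norm of $L^2(\nu)$, and put $\|h\|_n^2=\frac1n\sum_ih(x_i)^2$ and $X=(x_1,\dots,x_n)$. Let $\mathcal H=H^r(\mathcal X)$ with $r>d/2$ and kernel $k$. Set $\beta=2r/d$ and $\alpha_0=1/\beta$.

Let $(\lambda_j,e_j)$ be the eigenpairs of the integral operator of $k$ on $L^2(\nu)$. We rescale $k$ so that all $\lambda_j\le1$. For $0\le s\le1$, the space $[\mathcal H]^s$ has norm
$$\|f\|_{[s]}^2=\sum_j\lambda_j^{-s}\langle f,e_j\rangle^2 .$$
This norm increases with $s$ and is equivalent to that of $H^{rs}(\mathcal X)$. We abbreviate
$$\theta=s\beta,\qquad b=\frac{\theta}{1+\theta},\qquad \theta_0=s_0\beta,\qquad b_0=\frac{\theta_0}{1+\theta_0}.$$
The minimax rate is $n^{-b}$, and $(1-b)\theta=b$. The conditions $s<\alpha_0$, $\theta<1$ and $b<1/2$ are equivalent.

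### 2.2 Assumptions

The following assumptions hold throughout.

**Assumption 2.1 (Design).** The inputs have law $\mu$ with $0<p_-\le d\mu/d\nu\le p_+<\infty$.

Replacing $\nu$ by $\mu$ in the loss or in $\|\cdot\|_{[s]}$ therefore changes only constants.

**Assumption 2.2 (Source condition).** The true function lies in $B^s=\{f:\|f\|_{[s]}\le R\}$ for some $s\in(0,1]$.

**Assumption 2.3 (Noise).** The $\epsilon_i$ are $\mathcal N(0,\sigma^2)$ with $\sigma>0$, independent of the inputs.

Let $P_f$ be the law of the sample. We write the failure probability as $\delta=e^{-\ell}$ and define the worst-case quantile
$$Q_s(\hat f,\ell)=\min\Big\{\eta:\ \sup_{f\in B^s}P_f\big(\|\hat f-f\|^2>\eta\big)\le e^{-\ell}\Big\}.$$
A sequence of estimators is **rate optimal at $s$** if $Q_s(\hat f_n,3)=O(n^{-b})$. This asks for the minimax rate only with probability about $0.95$.

A constant is *structural* if it depends only on $\mathcal X,\mathcal H,R,\sigma,p_\pm$. Other constants $c,C$, and the meaning of "$n$ large", may also depend on $s$, $s_0$ and the exponent $\gamma$ below. They never depend on $\ell$ or $f$.

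### 2.3 Review of state-of-the-art results

**Proposition 2.4 (Upper bound; Zhang et al., 2023, Theorem 3.6).** Let $\lambda\asymp n^{-\beta/(s\beta+1)}$. For each $\ell\ge3$ there is $n_0(\ell)$ such that $Q_s(\hat f_\lambda,\ell)\le C\ell^2n^{-b}$ for $n\ge n_0(\ell)$.

Our benchmark for varying $\ell$ is
$$\psi_s(\ell)=n^{-b}+(\ell/n)^{\min(\theta,1)} .$$

**Proposition 2.5 (Minimax lower bound).** For $n$ large and $3\le\ell\le n$, every estimator satisfies $Q_s(\hat f,\ell)\ge c\,\psi_s(\ell)$.

The first term is classical, and the second follows from standard two-point arguments (Appendix E). For $s<\alpha_0$, this bound allows the rate $n^{-b}$ to persist up to $\ell\asymp n^b$.

## 3. Main Results

Optimality on a rougher ball forces the rate $n^{-b}$ to break down much earlier.

**Theorem 3.1 (Lower bound).** Let $0<s_0<s<\alpha_0$ and let $n$ be large. If an estimator satisfies $Q_{s_0}(\hat f,3)\le\eta$ for some $\eta\ge n^{-b_0}$, then
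$$Q_s(\hat f,\ell)\ge c\Big(\frac{\ell}{n\ln n}\Big)^{\theta_0}\qquad\text{whenever}\quad Cn\eta^{1/\theta_0}\ln n\le\ell\le n .$$

For an estimator that is rate optimal at $s_0$, this range begins at $\ell\asymp n^{b_0}\ln n$. At that point the error on $B^s$ is already at least of order $n^{-b_0}$.

**Theorem 3.2 (Matching upper bound).** Fix $s_0\in(0,\alpha_0)$. There is an estimator $\hat f^A$, depending on neither $s$ nor $\ell$, with the following properties for all $s\in[s_0,1]$, $\gamma\in(0,1)$, $n$ large and $3\le\ell\le n^\gamma$.

(i) If $s_0<s<\alpha_0$, then
$$Q_s(\hat f^A,\ell)\le\begin{cases}Cn^{-b},&\ell\le c\,n^{b_0}\ln n,\\[2pt] C\big(\frac{\ell}{n\ln n}\big)^{\theta_0},&\ell> c\,n^{b_0}\ln n.\end{cases}$$

(ii) If $s=s_0$ or $s\ge\alpha_0$, then $Q_s(\hat f^A,\ell)\le C\psi_s(\ell)$.

(iii) If $B^s$ is replaced by $B^s\cap\{\|f\|_\infty\le B_\infty\}$, the bound $C\psi_s(\ell)$ holds for every $s\in[s_0,1]$. Here the constants also depend on $B_\infty$.

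**Proposition 3.3 (Prescribed confidence).** Given $3\le\ell\le n^\gamma$, there is an estimator $\hat f^B$, depending on $\ell$ but not on $s$, such that $Q_s(\hat f^B,\ell)\le C\psi_s(\ell)$ for every $s\in(0,1]$ and $n$ large.

**Remark 3.4.** The bound $\psi_s$ is thus attainable if $s$ is known, if $\delta$ is known, or if $f$ is uniformly bounded. When none of these holds, Theorems 3.1 and 3.2 give the best quantile on both sides of the jump at $\ell\asymp n^{b_0}\ln n$. The position of the jump is determined up to a constant factor.

**Remark 3.5.** Theorem 3.1 allows the estimator to know $\mu$, and its proof works for any noise law independent of the inputs. The estimators $\hat f^A$ and $\hat f^B$ use $R,\sigma,p_\pm$ but not $\mu$. Their analysis needs only sub-Gaussian noise.

### 3.1 How far the known bound can be extended

**Corollary 3.6.** Let $p\ge1$ and $s_0\in(0,1)$. The following are equivalent.

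(a) There is a sequence of estimators such that, for each $s\in[s_0,1]$, $Q_s(\hat f_n,\ell)\le C_s\ell^pn^{-b}$ for all $n$ and all $\ell\ge3$.

(b) $s_0\ge\alpha_0/(2p+1)$.

Inequality (2) corresponds to $p=2$, with threshold $\alpha_0/5$. No power of $\ln(1/\delta)$ suffices for the whole range $s\in(0,1)$. The next theorem shows that this failure occurs even for a fixed true function.

**Theorem 3.7.** Suppose that $(\hat f_n)$ is rate optimal at every $s_0\in(0,\alpha_0)$, and let $s<\alpha_0$. For every $f$ in a dense $G_\delta$ subset of $(B^s,\|\cdot\|_{[s]})$ and every $\varepsilon>0$,
$$P_f\big(\|\hat f_n-f\|^2>n^{-\varepsilon}\big)>\exp(-n^{\varepsilon})\qquad\text{for infinitely many }n .$$

Conversely, Proposition 3.3 gives the minimax rate at every $s$ with any prescribed failure probability $\exp(-n^{o(1)})$.

For KRR itself, the failure probability is polynomial even when $s$ is known. Call an estimator *linear* if $\hat f=\sum_iy_iW_i$, where each $W_i\in L^2$ depends only on $X$. This includes every spectral algorithm with a deterministic parameter.

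**Theorem 3.8.** Let $s<\alpha_0$. Every sequence of linear estimators that is rate optimal at $s$ satisfies
$$\sup_{f\in B^s}P_f\big(\|\hat f_n-f\|^2>Kn^{-b}\big)\ge c\,(Kn^{\theta})^{-1/(1-\theta)}$$
for $n$ large and all $K\ge1$. KRR with $\lambda\asymp n^{-\beta/(s\beta+1)}$ satisfies the reverse inequality, with another constant, for $K_0\le K\le n$. The constants, including $K_0$, may depend on the sequence of estimators.

Taking $K=C(\ln\frac4\delta)^2$ shows that the sample size required in (2) is $\delta^{-(1-\theta)/\theta}$, up to logarithmic factors.

### 3.2 The estimators

Let $\mathcal A_N\mathbf z$ denote the solution of (1) with response vector $\mathbf z$ and $\lambda=N^{-\beta}$. Call $N$ *admissible* if
$$\|h\|^2\le\frac2{p_-}\big(\|h\|_n^2+N^{-\beta}\|h\|_{\mathcal H}^2\big)\qquad\text{for all }h\in\mathcal H .$$
The admissible $N\in[1,n]$ form an interval $[1,\hat N]$, which depends only on $X$.

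Candidates are indexed by a target error $\eta$ in $\mathcal G=\{1,\frac12,\frac14,\dots\}\cap[\frac1n,1]$. The two estimators use the rules
$$\text{(A)}\quad N(\eta)=\min\{n\eta,\ \eta^{-1/\theta_0}\},\qquad\qquad\text{(B)}\quad N(\eta)=\min\Big\{n\eta,\ \frac n{\ell+\ln n}\Big\}.$$
Let $\tau_t$ clip each coordinate to $[-t,t]$. Define
$$t(\eta)^2=C_1\max\{\eta N(\eta),\ln^2n\},\qquad \tilde f_\eta=\mathcal A_{\min(N(\eta),\hat N)}\big(\tau_{t(\eta)}\mathbf y\big),$$
$$\hat\eta=\min\big\{\eta\in\mathcal G:\ \|\tilde f_\eta-\tilde f_{\eta'}\|^2\le4C_2\eta'\ \text{ for all }\eta'\in\mathcal G\text{ with }\eta'\ge\eta\big\}.$$
The output is the $L^2$ projection of $\tilde f_{\hat\eta}$ onto $\{\|h\|\le R\}$, so its squared error never exceeds $4R^2$. The constants $C_1\ge1$ and $C_2$ are fixed in Appendices B and F. They are structural, except that under rule (A) they also depend on $s_0$.

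### 3.3 Sketch of proof

**The lower bound.** The ball $B^{s_0}$ contains a bump of volume $v$ and squared norm of order $v^{\theta_0}$. About $nv$ inputs fall in its support. We cut the support into very small cells and keep the bump only near the occupied ones. Since $s<\alpha_0$, the resulting function has negligible $[\mathcal H]^s$ norm, yet it generates the same data. There are only $\exp(O(nv\ln n))$ possible sets of occupied cells. One fixed such function therefore makes the estimator report the whole bump with probability $\exp(-O(nv\ln n))$.

**The upper bound.** The error of a candidate is controlled by a sum of clipped squared residuals. About $n/N(\eta)$ large residuals are needed to spoil it, and $n/N(\eta)\ge n^{b_0}$ under rule (A). When $s>s_0$, the mean of this sum is polynomially smaller than its threshold for the critical candidates. Chernoff's inequality then supplies the factor $\ln n$.

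## 4. An Example

Zhang et al. (2023) illustrate their theorem with $\mathcal H=H^1(0,1)$ and $s=0.4$, for which $\theta=4/5$ and $b=4/9$. The table gives the smallest worst-case probability that the squared error exceeds a large multiple of $n^{-b}$.

| Estimators | General $s<\alpha_0$ | $s=0.4$, $s_0=0.05$ |
|---|---|---|
| Linear, including KRR | $\Theta(n^{-\theta/(1-\theta)})$ | $\Theta(n^{-4})$ |
| Arbitrary, also rate optimal at $s_0<s$ | $\exp(-\Theta(n^{b_0}\ln n))$ | $\exp(-\Theta(n^{1/11}\ln n))$ |
| Arbitrary | $\exp(-\Theta(n^{b}))$ | $\exp(-\Theta(n^{4/9}))$ |

In the second row, the error just beyond the jump is of order $n^{-1/11}$. At that confidence level, (2) would give $n^{-26/99}\ln^2n$.

## 5. Conclusion and Discussion

Removing the boundedness assumption leaves the minimax rate unchanged, but it creates a conflict between adaptation and confidence. We have determined the size of this conflict for $\ln(1/\delta)\le n^\gamma$, and shown that it ends exactly at the embedding index.

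Our lower bound uses the locality of Sobolev norms. We do not know which general RKHSs have the same transition. We also leave open the exact quantiles under the Bernstein moment condition of Zhang et al. (2023), although the lower bounds apply to that larger noise class.

## A. Proof of Theorem 3.1

Fix a closed cube $I_0\subset\mathcal X$ and a function $\phi\in C_c^\infty((0,1)^d)$ with $0\le\phi\le1$ and $\phi=1$ on $[\frac14,\frac34]^d$. For a cube $I\subset I_0$ with $\nu(I)=v$, let $\phi_I$ be the copy of $\phi$ rescaled to $I$. By Lemma G.3, there is $c_s>0$ such that
$$F_{I,s}:=c_sv^{(\theta-1)/2}\phi_I\in B^s,\qquad\|F_{I,s}\|^2\asymp v^\theta.\tag{3}$$

**Lemma A.1.** Let $0<s_0<s<\alpha_0$ and let $n$ be large. Let $v=\nu(I)\ge1/n$, $\rho\in(0,1]$, $F=\rho F_{I,s_0}$ and $g\in L^2$. For every event $E$ with $P_{g+F}(E)\ge\frac12$, there is $h\in C_c^\infty(\mathcal X)$ such that
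$$\|h\|_{[s]}\le1/n,\qquad P_{g+h}(E)>\exp(-C_3nv\ln n).$$

*Proof.* Fix an integer $J$ with $dJ(1-\theta)\ge4$. Partition $I$ into $D=n^{dJ}$ congruent cubic cells of measure $w=v/D$. Put $m=\lfloor4p_+nv\rfloor$.

Let $\Gamma$ be a set of at most $m$ cells. Enlarge each of them by the factor 3 about its center. Convolve the indicator of the union with a standard mollifier whose radius is half the side of a cell. The result $\chi_\Gamma$ equals 1 on the cells of $\Gamma$, has support of measure at most $5^dmw$, and satisfies $|\partial^{\mathbf j}\chi_\Gamma|\le C_{\mathbf j}w^{-|\mathbf j|/d}$.

Set $h_\Gamma=F\chi_\Gamma$. Since $w\le v$, the Leibniz rule gives $|\partial^{\mathbf j}h_\Gamma|\le C_{\mathbf j}v^{(\theta_0-1)/2}w^{-|\mathbf j|/d}$. By Lemma G.3,
$$\|h_\Gamma\|_{[s]}^2\le Cv^{\theta_0-1}m\,w^{1-\theta}\le CnD^{-(1-\theta)}\le n^{-2}.$$

Let $\Gamma(X)$ be the set of cells containing an input. Markov's inequality gives $P(|\Gamma(X)|>m)\le\frac14$. On the event $\{\Gamma(X)=\Gamma\}$ we have $h_\Gamma(x_i)=F(x_i)$ for every $i$. Hence $P_{g+h_\Gamma}$ and $P_{g+F}$ agree on this event, and
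$$\sum_{|\Gamma|\le m}P_{g+h_\Gamma}(E)\ \ge\sum_{|\Gamma|\le m}P_{g+F}\big(E,\ \Gamma(X)=\Gamma\big)\ \ge\ \frac14 .$$
The sum has at most $(D+1)^m$ terms, so one of them is at least $\frac14(D+1)^{-m}$. Since $nv\ge1$, this exceeds $\exp(-C_3nv\ln n)$ for a suitable $C_3$. ∎

*Proof of Theorem 3.1.* Put $v=\ell/(C_3n\ln n)$. For $n$ large, $v\le\nu(I_0)$, so we may take $F=F_{I,s_0}$ with $\nu(I)=v$. If the constant $C$ in the theorem is large enough, then $v\ge1/n$ and, by (3), $\|F\|^2\ge9\eta$.

The event $E=\{\|\hat f-F\|\le\|F\|/3\}$ therefore has $P_F(E)\ge1-e^{-3}$. Lemma A.1 with $g=0$ gives $h\in B^s$ with $\|h\|\le1/n$ and $P_h(E)>e^{-\ell}$. On $E$,
$$\|\hat f-h\|\ge\tfrac23\|F\|-\tfrac1n>\tfrac12\|F\| .$$
Thus $Q_s(\hat f,\ell)\ge\|F\|^2/4\ge cv^{\theta_0}$. ∎

## B. Proof of Theorem 3.2 and Proposition 3.3

Put $L=\ell+\ln n$. For $n$ large, $L\le2n^\gamma$ and $\psi_s(L)\le2\psi_s(\ell)$. With $c_1$ from Proposition F.1, write
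$$M=\min\{N(\eta),\,c_1n/L\}.$$

### B.1 Reduction to single candidates

Suppose that $\eta_*\in[\frac1n,1]$ and that conditions (a)–(c) of Proposition F.3 hold for all $\eta\in\mathcal G$ with $\eta\ge\eta_*$. By Propositions F.1 and F.3, all these candidates satisfy $\|\tilde f_\eta-f\|^2\le C_2\eta$, outside an event of probability at most
$$(2|\mathcal G|+1)e^{-L}\le e^{-\ell}.$$

Let $\bar\eta\le2\eta_*$ be the smallest such grid point. The triangle inequality shows that $\bar\eta$ passes the selection test. Hence $\hat\eta\le\bar\eta$, and
$$\|\tilde f_{\hat\eta}-f\|\le\|\tilde f_{\hat\eta}-\tilde f_{\bar\eta}\|+\|\tilde f_{\bar\eta}-f\|\le3\sqrt{C_2\bar\eta}.$$
The final projection does not increase the error. The quantile is therefore at most $18C_2\eta_*$. Every $\eta_*$ used below lies in $[\frac1n,1]$ for $n$ large.

### B.2 Conditions (a) and (b)

Assume $\eta\ge K\psi_s(L)$, where $K\ge1$ is a large constant. Then
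$$L\le n\eta,\qquad(n\eta)^{-\theta}\le\eta/K,\qquad(n/L)^{-\theta}\le\eta/K.\tag{4}$$
Under rule (A) we also have $(\eta^{-1/\theta_0})^{-\theta}\le\eta$, because $\theta\ge\theta_0$. So (a) holds once $K\ge c_1^{-\theta}$.

We check (b) with Lemma G.2(ii). There are three cases.

- If $\theta\ge1$, then $\|\Pi_Mf\|_\infty^2\le C\ln(en)\le\frac14\ln^2n$.
- If rule (A) is used and $N(\eta)=\eta^{-1/\theta_0}$, we use $f\in B^{s_0}$. This gives $\|\Pi_Mf\|_\infty^2\le C(s_0)N(\eta)^{1-\theta_0}=C(s_0)\eta N(\eta)$. We fix $C_1=\max\{1,4C(s_0)\}$ under rule (A), and $C_1=1$ under rule (B).
- Otherwise $\theta<1$ and $N(\eta)\in\{n\eta,n/L\}$. By (4), $\|\Pi_Mf\|_\infty^2\le C(s)\eta N(\eta)/K\le\frac14\eta N(\eta)$ for $K$ large.

### B.3 Condition (c)

If $\theta\ge1$, then (c1) holds and we take $\eta_*=K\psi_s(L)$. Let $\theta<1$ from now on.

If $\|f\|_\infty\le B_\infty$, Lemma G.2(ii) and (4) give
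$$\|f-\Pi_Mf\|_\infty^2\le C(n/L)^{1-\theta}\le n\eta/L$$
for $K$ large. This is (c2), which proves Theorem 3.2(iii).

In general, $n\eta/\ln^2n\ge L(n/L)^{1-\theta}/\ln^2n\ge L$ for $n$ large, and $\ln(e\eta M^\theta)\ge1$ by (a). So (c3) follows from
$$\frac n{N(\eta)}\ln(e\eta M^\theta)\ge L.\tag{5}$$
This holds whenever $N(\eta)\le n/L$. That is always the case under rule (B). It is also the case under rule (A) when $s=s_0$, since then $\eta\ge(L/n)^{\theta_0}$. Taking $\eta_*=K\psi_s(L)$ proves Proposition 3.3 and Theorem 3.2(ii).

It remains to treat rule (A) with $s_0<s<\alpha_0$. We need to check (5) only when $N(\eta)>n/L$. In that case $M=c_1n/L$ and $\eta\ge N(\eta)/n>1/L$. Put $\kappa=\frac12(1-\gamma)(b-b_0)$.

*Case 1: $\ell\le\frac\kappa2n^{b_0}\ln n$.* For $n$ large we have $L\le\kappa n^{b_0}\ln n$, and
$$\eta M^\theta\ge c_1^\theta n^\theta L^{-1-\theta}\ge c_1^\theta\big(n^{b-b_0}/\ln n\big)^{1+\theta}\ge n^\kappa .$$
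Rule (A) always gives $N(\eta)\le n^{1-b_0}$. The left side of (5) is thus at least $\kappa n^{b_0}\ln n\ge L$. We may take $\eta_*=K\psi_s(L)$, which is at most $2Kn^{-b}$ because $L\le n^b$.

*Case 2: $\ell>\frac\kappa2n^{b_0}\ln n$.* Take
$$\eta_*=\max\Big\{K\psi_s(L),\ \Big(\frac L{\kappa n\ln n}\Big)^{\theta_0}\Big\}.$$
For $\eta\ge\eta_*$ we have $n/N(\eta)\ge n\eta^{1/\theta_0}\ge L/(\kappa\ln n)$. Since $\theta-\theta_0\ge b-b_0$ and $L\le2n^\gamma$, we also have
$$\eta M^\theta\ge c_1^\theta(n/L)^{\theta-\theta_0}(\ln n)^{-\theta_0}\ge n^\kappa$$
for $n$ large. This proves (5). In this range $L\le2\ell$, and both terms of $\psi_s(L)$ are at most $C(\ell/(n\ln n))^{\theta_0}$. The same bound therefore holds for $\eta_*$, which proves Theorem 3.2(i). ∎

## C. Proofs of Corollary 3.6 and Theorem 3.7

*Proof of Corollary 3.6.* Condition (b) is equivalent to $(p+1)b_0\ge\frac12$.

Suppose that (a) holds and (b) fails. Choose $s<\alpha_0$ with $b>(p+1)b_0$. The estimators are rate optimal at $s_0$, so Theorem 3.1 applies at some $\ell\asymp n^{b_0}\ln n$. It gives $n^{-b_0}\le Cn^{pb_0-b}\ln^pn$, which is false for large $n$.

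For the converse it suffices to take $s_0=\alpha_0/(2p+1)$. Use $\hat f^A$ and $\gamma=\beta/(\beta+1)$, so that $\gamma\ge b$. The bound $4R^2$ on the error covers small $n$ and all $\ell>n^\gamma$.

For the remaining $n$ and $\ell$, apply Theorem 3.2. We have $\psi_s(\ell)\le2\ell n^{-b}$. In the second case of part (i), $\ell\ge n^{b_0}$ and $b<\frac12$, so
$$(\ell/n)^{\theta_0}=n^{-b_0}(\ell n^{-b_0})^{\theta_0}\le\ell^pn^{-(p+1)b_0}=\ell^pn^{-1/2}\le\ell^pn^{-b}.\qquad∎$$

*Proof of Theorem 3.7.* Let $U_{n,\varepsilon}$ be the set of $f\in B^s$ that satisfy the displayed inequality at sample size $n$.

If $f_j\to f$ in $L^2$, then $P_{f_j}\to P_f$ in total variation, because $\mathrm{KL}(P_{f_j},P_f)\le np_+\|f_j-f\|^2/(2\sigma^2)$. Together with Fatou's lemma, this shows that $f\mapsto P_f(\|\hat f_n-f\|^2>n^{-\varepsilon})$ is lower semicontinuous. Hence $U_{n,\varepsilon}$ is open.

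We claim that $\bigcup_{n\ge m}U_{n,\varepsilon}$ is dense for every $m$. Fix $g$ with $\|g\|_{[s]}<R$, and choose $s_0<s$ with $b_0<\varepsilon$. Put
$$\rho=1-\|g\|_{[s]}/R,\qquad\nu(I)=n^{b_0-1}\ln n,\qquad F=\rho F_{I,s_0}.$$
Then $g+F\in B^{s_0}$ and $n^{b_0}\|F\|^2\to\infty$. By rate optimality, the event $\{\|\hat f_n-g-F\|\le\|F\|/3\}$ eventually has $P_{g+F}$-probability at least $\frac12$. As in Appendix A, Lemma A.1 gives $h_n$ with $\|h_n\|_{[s]}\le1/n$ and
$$P_{g+h_n}\big(\|\hat f_n-g-h_n\|>\|F\|/2\big)>\exp(-C_3n^{b_0}\ln^2n).$$
Thus $g+h_n\in U_{n,\varepsilon}$ for all large $n$, and $g+h_n\to g$. This proves the claim.

By Baire's theorem, $\bigcap_{j,m\ge1}\bigcup_{n\ge m}U_{n,1/j}$ is a dense $G_\delta$ set. Its elements have the stated property, since $U_{n,\varepsilon}$ increases with $\varepsilon$. ∎

## D. Proof of Theorem 3.8

### D.1 The lower bound

Choose $\eta\asymp n^{-b}$ with $\eta\ge Q_s(\hat f_n,3)$. Given $X$, the vector $Z=\sum_i\epsilon_iW_i$ is centered Gaussian. By symmetry,
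$$P(\|h+Z\|\ge\|h\|\mid X)\ge\tfrac12\quad\text{for every $X$-measurable }h.\tag{6}$$

We first show that many of the $W_i$ are not small. Gaussian moments satisfy $\mathbb E(\|Z\|^4\mid X)\le3\,\mathbb E(\|Z\|^2\mid X)^2$. The Paley–Zygmund inequality therefore gives $P(\|Z\|^2>\eta\mid X)\ge\frac14$ outside the event
$$G=\Big\{\sigma^2\sum_i\|W_i\|^2\le10\eta\Big\}.$$
The guarantee at $f=0$ implies $P(G^c)\le4e^{-3}$.

Let $I_0'$ be the cube concentric with $I_0$ of half its side. Choose $v\asymp n^{b-1}$ so that $F=F_{I,s}$ has $\|F\|^2\ge4\eta$ whenever $\nu(I)=v$. By (6) and the guarantee at $F$, we have $\|\sum_iF(x_i)W_i-F\|^2\le\eta$ with probability at least $1-2e^{-3}$. Hence, with probability at least $\frac12$, the event $G$ holds and
$$\sum_{i:\,x_i\in I}\|W_i\|\ge\frac{\|F\|}{2\|F\|_\infty}\ge c\sqrt v .$$

Let $\iota$ be an independent uniform index in $\{1,\dots,n\}$, and put $Y=\|W_\iota\|\,\mathbf 1_G\,\mathbf 1\{x_\iota\in I_0'\}$. Summing the last bound over at least $c/v$ disjoint cubes in $I_0'$ gives $\mathbb EY\ge cn^{-(1+b)/2}$. The definition of $G$ gives $\mathbb EY^2\le Cn^{-1-b}$. By Paley–Zygmund, $P(Y\ge\omega)\ge c$ for some $\omega\asymp n^{-(1+b)/2}$.

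Now partition $I_0'$ into congruent cells whose concentric doubles $I_j$ have measure $w\asymp(Kn)^{-1/(1-\theta)}$. Let $E_j$ be the event that $I_j$ contains exactly one input $x_i$, that this input lies in cell $j$, and that $\|W_i\|\ge\omega$. Since $nw\to0$,
$$\sum_jP(E_j)\ge n(c-p_+nw)\ge cn/2 .$$
There are at most $C/w$ cells, so $P(E_j)\ge c'nw$ for some $j$.

Take $f=F_{I_j,s}$. On $E_j$, inequality (6) shows that with conditional probability at least $\frac12$,
$$\|\hat f_n\|^2\ge c_s^2w^{\theta-1}\omega^2\ge9Kn^{-b},$$
provided the constant in $w$ is small enough. Also $\|f\|^2\le Cw^\theta\le n^{-b}$. The squared error therefore exceeds $Kn^{-b}$ with probability at least $c'nw/2\asymp(Kn^\theta)^{-1/(1-\theta)}$.

### D.2 The upper bound

Write $\lambda=N^{-\beta}$ with $N\asymp n^{1-b}$. Take $L=cn^b$ with $c$ so small that $c_1n/L\ge N$. By Proposition F.1, $N$ is admissible with probability at least $1-e^{-L}$.

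Put $g=\Pi_Nf$, $\Delta=f-g$ and $q=2/(1-\theta)$. Lemma G.2(i) gives $\mathbb E\Delta(x_1)^2\le Cn^{-b}$. The Sobolev embedding $H^{rs}\subset L^q$ gives $\mathbb E|\Delta(x_1)|^q\le C$. With $t=n^{1/2-b}$, write
$$\Delta(x_i)=u_i+u_i',\qquad u_i=\Delta(x_i)\mathbf 1\{|\Delta(x_i)|\le t\}.$$

By Lemma G.4(i), $\frac1n\sum_iu_i^2\le Cn^{-b}$ with probability at least $1-e^{-n^b}$. Moreover,
$$\sum_i\mathbb E|u_i'|\le Cn^{1-b}/t=C\sqrt n,\qquad\sum_i\mathbb E|u_i'|^2\le Cn^{1-b}.$$
For a fixed $c_0>0$, Lemma G.4(ii) gives $\sum_i|u_i'|\le C\sqrt n+c_0\sqrt{Kn}$, except with probability $C'n(Kn)^{-q/2}+e^{-c'n^b}$.

On these events, Proposition F.2 with $\zeta=\epsilon$ gives
$$\|\hat f_\lambda-f\|^2\le C(1+c_0^2K)n^{-b},$$
apart from a further probability $e^{-L}$. Here $C$ does not depend on $c_0$. The right side is at most $Kn^{-b}$ if $c_0$ is small and $K\ge K_0$. Finally, $n(Kn)^{-q/2}=(Kn^\theta)^{-1/(1-\theta)}$, and this dominates the exponential terms when $K\le n$. ∎

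## E. Proof of Proposition 2.5

The bound $cn^{-b}$ is Proposition 2.9 of Zhang et al. (2023), whose proof uses Gaussian noise. For the other term it suffices to find $F\in B^s$ with
$$\|F\|^2\ge c(\ell/n)^{\min(\theta,1)},\qquad\int\min(dP_0,dP_F)>2e^{-\ell}.$$
Indeed, every estimate is at distance at least $\|F\|/2$ from $0$ or from $F$.

If $\theta<1$, take $F=F_{I,s}$ with $\nu(I)=c\ell/n$. The two laws agree on the event that $I$ contains no input. For small $c$, this event has probability at least $e^{-\ell/2}$.

If $\theta\ge1$, take $F=c\sqrt{\ell/n}\,e_1$ with $c$ small, so that $\mathrm{KL}(P_0,P_F)\le\ell/2$. The Bretagnolle–Huber inequality gives $\int\min(dP_0,dP_F)\ge\frac12e^{-\ell/2}$.

Both bounds exceed $2e^{-\ell}$ for $\ell\ge3$. ∎

## F. Useful propositions for upper bounds

**Proposition F.1.** There is a structural $c_1\in(0,1]$ such that $P(\hat N<c_1n/L)\le e^{-L}$ for all $n\ge3$ and $L\ge\ln n$.

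*Proof.* Put $N=c_1n/L$ and $\lambda=N^{-\beta}$. We may assume $N>1$. On $\mathcal H$, let $T_x=k(x,\cdot)\otimes k(x,\cdot)$, $T=\mathbb ET_{x_1}$ and $T_\lambda=T+\lambda$. By Lemma G.1,
$$\|T_\lambda^{-1/2}k(x,\cdot)\|_{\mathcal H}^2=\sup_{h\ne0}\frac{h(x)^2}{\|h\|_{L^2(\mu)}^2+\lambda\|h\|_{\mathcal H}^2}\le CN .$$
Hence $A_i=T_\lambda^{-1/2}(T-T_{x_i})T_\lambda^{-1/2}$ satisfies $\|A_i\|_{\rm op}\le CN$ and $\mathbb EA_i^2\preceq V:=CN\,TT_\lambda^{-1}$. Moreover, $\operatorname{tr}(TT_\lambda^{-1})\le CN$ and $c\le\|TT_\lambda^{-1}\|_{\rm op}\le1$.

Lemma G.4(iii) with $\delta=e^{-L}$ bounds $\|\frac1n\sum_iA_i\|_{\rm op}$ by $C(c_1+\sqrt{c_1})$, which is at most $\frac12$ for small $c_1$. On that event $T_\lambda\preceq2(\frac1n\sum_iT_{x_i}+\lambda)$, so $N$ is admissible. ∎

**Proposition F.2.** Fix $X$ and an admissible $N$. Let $z_i=g(x_i)+u_i+u_i'+\zeta_i$, where $g\in\mathcal H$ and $u_i,u_i'$ are deterministic. Suppose that the $\zeta_i$ are independent and $\mathbb Ee^{a\zeta_i}\le e^{a^2\sigma^2}$ for all real $a$. Then, with probability at least $1-e^{-L}$ and a structural $C$,
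$$\|\mathcal A_N\mathbf z-g\|^2\le C\Big[N^{-\beta}\|g\|_{\mathcal H}^2+\frac1n\sum_iu_i^2+\frac N{n^2}\Big(\sum_i|u_i'|\Big)^2+\frac{N+L}n\Big].$$

*Proof.* Put $\lambda=N^{-\beta}$ and $\|h\|_*^2=\|h\|_n^2+\lambda\|h\|_{\mathcal H}^2$. Admissibility and Lemma G.1 give
$$\|h\|^2\le C\|h\|_*^2,\qquad\|h\|_\infty^2\le CN\|h\|_*^2 .$$
Let $\mathbb K$ be the kernel matrix and $S=\mathbb K(\mathbb K+n\lambda)^{-1}$, so that $0\preceq S\preceq I$. The normal equations read $\langle\mathcal A_N\mathbf a,h\rangle_*=\frac1n\sum_ia_ih(x_i)$. They imply
$$\|\mathcal A_N\mathbf a\|_*^2=\tfrac1n\mathbf a^\top S\mathbf a,\qquad\|g-\mathcal A_Ng(X)\|_*^2\le\lambda\|g\|_{\mathcal H}^2 .$$
These bound the contributions of $g$ and $u$.

Let $h_i$ be the fit to the $i$th unit vector. Then $h_i(x_i)=S_{ii}$ and $\|h_i\|_*^2=S_{ii}/n$, so $S_{ii}^2\le CNS_{ii}/n$. It follows that $\operatorname{tr}S\le CN$ and $\|h_i\|\le C\sqrt N/n$. The second bound controls the contribution of $u'$.

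Finally, let $\xi$ be an independent standard Gaussian vector. Then
$$\mathbb Ee^{\zeta^\top S\zeta/(8\sigma^2)}=\mathbb Ee^{\xi^\top S^{1/2}\zeta/(2\sigma)}\le\mathbb Ee^{\xi^\top S\xi/4}=\det(I-S/2)^{-1/2}\le e^{\operatorname{tr}S/2}.$$
By Markov's inequality, $\zeta^\top S\zeta\le C(N+L)$ with probability at least $1-e^{-L}$. ∎

**Proposition F.3.** Let $n$ be large, $f\in B^s$, $\eta\in\mathcal G$, $\ln n\le L\le2n^\gamma$ and $M=\min\{N(\eta),c_1n/L\}$. Let $\Pi_M$ be as in Lemma G.2. Assume:

(a) $M^{-\theta}\le\eta$ and $L\le n\eta$;

(b) $\|\Pi_Mf\|_\infty\le t(\eta)/2$;

(c) at least one of the following holds:
$$\text{(c1) }\ \theta\ge1,\qquad\text{(c2) }\ \|f-\Pi_Mf\|_\infty^2\le\frac{n\eta}L,\qquad\text{(c3) }\ \frac{n\eta\,\ln(e\eta M^\theta)}{\max\{\eta N(\eta),\ln^2n\}}\ge L .$$

Then, for a constant $C_2$ that depends only on $C_1$ and structural constants,
$$P_f\big(\hat N\ge c_1n/L,\ \|\tilde f_\eta-f\|^2>C_2\eta\big)\le2e^{-L}.$$

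*Proof.* Write $t=t(\eta)$, $g=\Pi_Mf$ and $\Delta=f-g$. Decompose $\tau_t(y_i)=g(x_i)+u_i+\zeta_i$, where $\zeta_i=\tau_t(y_i)-\mathbb E(\tau_t(y_i)\mid x_i)$. Since $\tau_t$ is 1-Lipschitz, symmetrization with an independent copy $\epsilon'$ gives
$$\mathbb E(e^{a\zeta_i}\mid x_i)\le\mathbb E\cosh(a(\epsilon-\epsilon'))\le e^{a^2\sigma^2}.$$
Comparing $\tau_t(f+\epsilon)$ with $\tau_t(g+\epsilon)$, and using (b) and $t\ge\ln n$, we obtain
$$|u_i|\le\min\{|\Delta(x_i)|,2t\}+\mathbb E\big(|\epsilon|\mathbf 1\{|\epsilon|>t/2\}\big)\le\min\{|\Delta(x_i)|,2t\}+n^{-1/2}.$$

On $\{\hat N\ge c_1n/L\}$, the number $N=\min(N(\eta),\hat N)$ is admissible and satisfies $M\le N\le n\eta$. Lemma G.2(i) and (a) give $\|\Delta\|^2+N^{-\beta}\|g\|_{\mathcal H}^2\le R^2\eta$. Proposition F.2 with $u'=0$ now shows that, with conditional probability at least $1-e^{-L}$,
$$\|\tilde f_\eta-f\|^2\le C(\eta+\bar Z),\qquad\bar Z=\frac1n\sum_i\min\{\Delta(x_i)^2,4t^2\}.$$

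It remains to prove $P(\bar Z>D\eta)\le e^{-L}$ for a suitable constant $D$. Under (c1), this follows from Lemma G.2(iii) and (a).

Otherwise take $D=\max\{4C_1,e^2p_+R^2\}$. The summands of $\bar Z$ have mean at most $p_+R^2M^{-\theta}$. If they are bounded by $U$, Lemma G.4(i) gives
$$P(\bar Z\ge D\eta)\le(e\eta M^\theta)^{-Dn\eta/U}.$$
This is at most $e^{-L}$ with $U=n\eta/L$ under (c2), and with $U=4t^2$ under (c3). ∎

## G. Auxiliary lemmas

**Lemma G.1.** For all $N>0$ and $h\in\mathcal H$, we have $\|h\|_\infty^2\le CN(\|h\|^2+N^{-\beta}\|h\|_{\mathcal H}^2)$, with a structural $C$.

*Proof.* Extend $h$ to $\mathbb R^d$ by Stein's operator, which is bounded on both $L^2$ and $H^r$. Apply the Cauchy–Schwarz inequality to the Fourier inversion formula with weight $1+N^{-\beta}|\xi|^{2r}$. The reciprocal of this weight has integral $CN$. ∎

**Lemma G.2.** For $M\ge1$, let $\Pi_M$ be the projection onto $\operatorname{span}\{e_j:\lambda_j\ge M^{-\beta}\}$. Let $f\in B^s$ and $\Delta=f-\Pi_Mf$.

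(i) $\|\Delta\|^2+M^{-\beta}\|\Pi_Mf\|_{\mathcal H}^2\le R^2M^{-\theta}$.

(ii) $\|\Pi_Mf\|_\infty^2\le C(s)M^{1-\theta}$ if $\theta<1$, and $\|\Pi_Mf\|_\infty^2\le C\ln(eM)$ if $\theta\ge1$.

(iii) If $\theta\ge1$, then $\|\Delta\|_n^2\le C(M^{-\theta}+L/n)$ with probability at least $1-e^{-L}$, with a structural $C$.

*Proof.* Part (i) follows coefficientwise from $\min\{1,M^{-\beta}/\lambda_j\}\le(M^{-\beta}/\lambda_j)^s$.

Suppose that $h$ involves only eigenvalues in $[(2m)^{-\beta},m^{-\beta}]$. Then $\|h\|^2\le m^{-\theta}\|h\|_{[s]}^2$, and Lemma G.1 gives $\|h\|_\infty^2\le Cm\|h\|^2$. Hence, with a structural $C$,
$$\|h\|_{L^q}\le Cm^{(1-\theta)/2-1/q}\|h\|_{[s]},\qquad2\le q\le\infty.\tag{7}$$
Split $\Pi_Mf$ into such blocks with $m=2^i\le M$, $i\ge0$. Then (7) with $q=\infty$ and the Cauchy–Schwarz inequality prove (ii).

For (iii), split $\Delta$ into blocks with $m=2^iM$, $i\ge0$. Since $\theta\ge1$ and $\sum_i2^{-2i/q}\le Cq$, we get
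$$\|\Delta\|_{L^q}\le C\sqrt q\,M^{(1-\theta)/2-1/q},\qquad 2\le q<\infty .$$
Expanding the exponential gives, for a small structural $c$,
$$\mathbb E\exp\big(cM^{\theta-1}\Delta(x_1)^2\big)\le1+\frac{p_+}M\sum_{j\ge1}\frac{(2cC^2j)^j}{j!}\le1+\frac1M .$$
By Markov's inequality, $cM^{\theta-1}n\|\Delta\|_n^2\le n/M+L$ with probability at least $1-e^{-L}$. ∎

**Lemma G.3.** Let $m=\lceil r\rceil$ and $0<w\le1$. Suppose that $h\in C_c^\infty(\mathcal X)$ has support of measure at most $V$, and that $|\partial^{\mathbf j}h|\le Aw^{-|\mathbf j|/d}$ for $|\mathbf j|\le m$. Then $\|h\|_{[s]}^2\le CA^2Vw^{-\theta}$.

*Proof.* We have $\|h\|^2\le A^2V$ and $\|h\|_{H^m}^2\le CA^2Vw^{-2m/d}$. Now apply the interpolation inequality $\|h\|_{H^{rs}}\le C\|h\|^{1-rs/m}\|h\|_{H^m}^{rs/m}$. ∎

**Lemma G.4 (Known inequalities).**

(i) (Chernoff.) If $Z_1,\dots,Z_n\in[0,U]$ are i.i.d. with mean at most $m$, then for $y>0$,
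$$P\Big(\frac1n\sum_iZ_i\ge y\Big)\le(em/y)^{ny/U}.$$

(ii) (Fuk–Nagaev; Nagaev, 1979, Corollary 1.8.) If the $Z_i$ are independent and centered, $q>2$ and $y>0$, then
$$P\Big(\sum_iZ_i\ge y\Big)\le C_qy^{-q}\sum_i\mathbb E|Z_i|^q+\exp\Big(-\frac{c_qy^2}{\sum_i\mathbb EZ_i^2}\Big).$$

(iii) (Operator Bernstein; Zhang et al., 2023, Lemma E.3.) Let $A_i$ be i.i.d. centered self-adjoint Hilbert–Schmidt operators with $\|A_i\|_{\rm op}\le U$ and $\mathbb EA_i^2\preceq V$, where $V$ is trace class. With probability at least $1-\delta$,
$$\Big\|\frac1n\sum_iA_i\Big\|_{\rm op}\le\frac{2UB}{3n}+\sqrt{\frac{2\|V\|_{\rm op}B}n},\qquad B=\ln\frac{4\operatorname{tr}V}{\delta\|V\|_{\rm op}} .$$
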